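\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\title{Nash flows over time with priority lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}

\begin{document}
\maketitle

\begin{abstract}
We consider nonatomic selfish routing over time in Vickrey's point-queue model. Next to a free lane, every edge offers priority lanes whose fees never change. The network is arbitrary, there may be several commodities and a choice of departure time, and costs increase with the arrival time. Fees count as transfers. We show that equilibria exist for every discrete menu of fees. They also exist for the menu of all nonnegative fees, if the service order among equal fees is part of the equilibrium. Our main result is that under the latter menu \emph{every} equilibrium is socially optimal, even against a planner who controls routes, waiting and service orders. The operator needs no information about the instance. By contrast, the best time-dependent tolls are known to miss the optimum by an unbounded factor in multi-commodity networks. Discrete menus come arbitrarily close: for total travel time and transit times of at least $1$, an unbounded menu with largest gap $\delta$ has price of anarchy exactly $1+\delta$. We also show that no fixed number of lanes with static fees keeps the price of anarchy bounded.
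\end{abstract}

\section{Introduction}\label{se1}

Congestion at a highway bottleneck, an airport checkpoint or a router comes in waves. A toll that removes the resulting inefficiency has to rise and fall with the wave, so the operator must predict the demand and know how users value their time. Priority service is usually sold in a simpler way: the price list is the same all day, and there is a free option. Li, Skopalik and Uetz \cite{LSU} recently introduced such priority lanes into static selfish routing. For linear latencies, they proved that one priority lane per edge, priced at the marginal externality of the optimal flow, gives a price of anarchy (PoA) of $1$, while one common fee can leave it at $4/3$. They regard priority as a weaker instrument than taxation. In this paper we study the same instrument for flows over time, where queues and overtaking are explicit. There it turns out to achieve what no toll can.

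The standard model of selfish routing over time is the point queue of Vickrey \cite{Vickrey}, whose network equilibria are called Nash flows over time. Koch and Skutella \cite{KS} showed that, already for one commodity, the flow that they deliver by a deadline can fall short of the optimum by more than any constant factor. For the makespan of one commodity, a factor $e/(e-1)$ is achievable by lowering capacities \cite{BFA} or the inflow rate \cite{CCO}.

Existence of equilibria is also more delicate than in the static case. For several commodities it has been derived from the continuous dependence of travel times on the flow \cite{MW,HFY,CCL}. Priorities destroy this continuity. If the higher lanes receive flow at exactly the capacity of the edge, a user of an empty lower lane waits until that flow stops. If they receive slightly less, she does not wait at all. We therefore use Scarf's lemma \cite{Scarf}, which Kir\'aly and Pap \cite{KP} applied to stable multi-commodity flows.

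A further line of work asks what tolls can achieve over time. Time-dependent tolls induce the optimum at a single bottleneck \cite{Vickrey}, and for identical users with one origin and one destination \cite{FO}. Graf, Harks and Schwarz \cite{GHS} study which dynamic flows can be implemented by such tolls; for constant tolls see \cite{GRV}. With several origins and destinations, however, the static theory breaks down. Schwarz, Harks and Graf \cite{SHG} showed that no optimal flow need be implementable, even if all users have the same value of time, and that the best tolled equilibrium can be worse than the optimum by an unbounded factor.

The idea that users who compete for priority price their own congestion is not new. Hassin \cite{Hassin} proved that bidding for priority regulates a single stationary queue optimally, and MacKie-Mason and Varian \cite{MV} proposed bids for Internet packets. Fosgerau \cite{Fosgerau} showed that a fast lane can replace a coarse toll at a single bottleneck. Closest to our efficiency result are the tradable permits of Akamatsu and Wada \cite{AW}, whose competitive equilibria are efficient in dynamic networks. Those permits are mandatory, and they need a market for every edge and every time slot.

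This leaves three questions. Do equilibria with priority lanes exist over time? Can a voluntary price list that never changes coordinate a whole network, including those where tolls fail? And how many lanes does this take?\\

\noindent\textbf{Main Contributions}\\

We consider arbitrary point-queue networks with finitely many commodities, released over a finite horizon. Users choose a path, a lane on each edge, and possibly a departure time. Their costs are continuous and strictly increasing in the arrival time, and fees are not part of the social cost.

\begin{itemize}
\item Equilibria exist for all discrete menus of fees, with first-in-first-out (FIFO) service inside each lane. They also exist for the continuous menu $[0,\infty)$, where the order among equal fees is part of the equilibrium (Theorem~\ref{thm:exist}).
\item Under the continuous menu every equilibrium is optimal among all flows that respect the capacities. Unbounded discrete menus satisfy an approximate version of this statement (Theorem~\ref{thm:main}). For total travel time and a common destination, every equilibrium under the continuous menu even maximizes the flow delivered by every deadline (Corollary~\ref{cor:eaf}).
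\item For total travel time and transit times of at least $1$, we determine the PoA of every uniform discrete menu. It is $1$ plus the largest gap between fees, and two parallel edges are the worst case (Theorem~\ref{thm:exact}). If every commodity has an uncongested bypass of length at most $D$, then $K$ lanes give a PoA of at most $1+D/(K-1)$. No $K$ static fees per edge, even if tailored to the instance, guarantee less than $1+(D-2)/(4K)$ (Theorem~\ref{thm:lanes}).
\end{itemize}

The reason behind the positive results is that a priority queue turns a static price list into a dynamic price. The fee needed to pass an edge without waiting rises and falls with the traffic, although the operator never changes anything.

\section{The model of flows over time with priority lanes}\label{se2}

Let $G=(V,E)$ be a finite directed graph. Edge $e$ has a transit time $\tau_e\ge0$ and a capacity $\nu_e>0$. Flow that enters $e$ waits in a queue, is served at rate at most $\nu_e$, and reaches the head of $e$ a time $\tau_e$ after its service. Commodity $i\in[k]$ has an origin $o_i$, a destination $d_i\neq o_i$ that is reachable from $o_i$, and an integrable inflow rate $r_i:[0,H]\to\mathbb{R}_{\ge0}$. A \emph{user} is a pair $(i,\theta)$, where $\theta$ is her release time. Let $\rho$ be the measure on users with densities $r_i$, and let $R>0$ be its total mass.

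User $(i,\theta)$ may depart at any time $a\in[\theta,\theta+\phi_i]$, where $0\le\phi_i<\infty$ is given. If she arrives at time $t$, her cost in monetary units is $c_i(\theta,a,t)\ge0$. We assume that $c_i$ is continuous on $\{0\le\theta\le a\le t\}$ and strictly increasing in $t$. By \emph{total travel time} we mean the case $\phi_i=0$ and $c_i=t-\theta$ for all $i$. The model also covers different values of time, and the usual commuting costs
\[
c_i=\alpha_i(t-a)+\beta_i^-(t_i^*-t)^++\beta_i^+(t-t_i^*)^+\qquad\text{with }\alpha_i>\beta_i^-\ge 0,\ \beta_i^+\ge0 .
\]

Each edge has a \emph{menu} $\Omega_e\subseteq[0,\infty)$ of fees with $0\in\Omega_e$, and one lane per fee. Menus do not depend on time. Flow that enters at time $a$ and pays $\omega$ has the \emph{rank} $(a,\omega)$. We consider two regimes.
\begin{itemize}
\item \emph{Discrete menus.} Each $\Omega_e$ has finitely many elements in every bounded interval, and lanes are FIFO. Thus $(a',\omega')\succeq(a,\omega)$ if $\omega'>\omega$, or if $\omega'=\omega$ and $a'\le a$. The two lanes of \cite{LSU} correspond to $|\Omega_e|=2$.
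\item \emph{The continuous menu.} Here $\Omega_e=[0,\infty)$ for all $e$, and $(a',\omega')\succeq(a,\omega)$ if $\omega'\ge\omega$. No order is prescribed among equal fees.
\end{itemize}
In both regimes $\succeq$ is a total preorder with a closed graph, and entering earlier never lowers the rank.

A \emph{trajectory} $\gamma$ consists of a user $(i,\theta)$, a simple $o_i$-$d_i$ path $P$, and a \emph{passage} $(a_e,\omega_e,s_e)$ for each $e\in P$. Here $a_e$ is the entry time, $\omega_e\in\Omega_e$ is the fee, and $s_e\ge a_e$ is the service time. The first entry time is an admissible departure time, and the edge after $e$ is entered at time $s_e+\tau_e$. For the last edge, $s_e+\tau_e$ is the arrival time $t(\gamma)$. We write $c(\gamma)$ for the cost of the user and
\[
\tilde c(\gamma)=c(\gamma)+\sum_{e\in P}\omega_e
\]
for her \emph{perceived cost}.

A \emph{flow} is a Borel measure $f$ on trajectories whose marginal on users is $\rho$. It induces a measure $f_e$ on the passages of each edge $e$, with total mass $|f_e|\le R$. The flow is \emph{feasible} if $f_e(\{s\in I\})\le\nu_e|I|$ for every edge $e$ and interval $I$. Its social cost is $C(f)=\int c\,df$, and $\OPT$ is the infimum of $C$ over all feasible flows. This benchmark may hold flow back and serve it in any order. It is therefore at least as demanding as the optimum over FIFO flows, even if those may use cycles, since a cycle can be replaced by waiting.

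Fix a feasible flow $f$. A set $Z$ of passages \emph{fills} $e$ on a set of times $I$ if $f_e(Z\cap\{s\in I\})=\nu_e|I|$. In that case $Z$ fills $e$ on every Borel subset of $I$, and the passages outside $Z$ that are served in $I$ have measure zero. A user has to wait as long as the whole capacity goes to flow of at least her rank, that is, until
\begin{equation}\label{eq:S}
S_e(a,\omega):=\max\{t\ge a:\ \text{the passages of rank $\succeq(a,\omega)$ fill $e$ on $[a,t]$}\}.
\end{equation}
The maximum exists because the capacity in $[a,t]$ that these passages leave unused is continuous, nondecreasing and unbounded in $t$. A \emph{strategy} of a user consists of a departure time, a path, and a fee for each edge of the path. It \emph{induces} the trajectory with $s_e=S_e(a_e,\omega_e)$ on every edge.

\begin{definition}\label{def:eq}
A feasible flow $f$ is a \emph{priority flow} if $s\le S_e(a,\omega)$ for every edge $e$ and $f_e$-almost every passage $(a,\omega,s)$. It is an \emph{equilibrium} if, in addition, $f$-almost every trajectory $\gamma$ satisfies $\tilde c(\gamma)\le\tilde c(\gamma')$ for all trajectories $\gamma'$ induced by strategies of the same user.
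\end{definition}

For discrete menus we show in Section~\ref{sec:dyn} that almost every user in an equilibrium follows the trajectory induced by her own strategy, so this is the usual Nash condition. For the continuous menu, the flow itself specifies how ties are broken, in the spirit of Simon and Zame \cite{SZ}. In \eqref{eq:S} a deviating user loses all ties. This convention is harmless, since she can win them by paying arbitrarily little more. The PoA of a class of instances is the supremum of $C(f)/\OPT$ over its instances and their equilibria.

The following example shows how static fees produce a time-dependent price.

\begin{example}\label{ex:1}
Consider total travel time on two parallel edges. The fast edge $e$ has $\tau_e=0$ and $\nu_e=1$. The slow edge has transit time $1$ and capacity $3$. Users are released at rate $2$ during $[0,1]$. Without fees, everybody takes the fast edge, user $\theta$ waits for a time $\theta$, and the social cost is $1$. Under the continuous menu, consider the following flow.
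\begin{enumerate}
\item Of the users released before time $1/2$, half take the slow edge. The others pay $1$ on the fast edge and are served at once.
\item A user released at $\theta\ge1/2$ pays $2-2\theta$ on the fast edge and is served at time $2\theta-1/2$.
\end{enumerate}
Then $S_e(\theta,\omega)=\max\{\theta,3/2-\omega\}$ for $\omega\le1$. So every strategy has perceived cost at least $\min\{1,3/2-\theta\}$, which is what user $\theta$ incurs. The flow is an equilibrium with social cost $3/4$, and the users served by $e$ at time $t\in[0,3/2]$ pay $\min\{1,3/2-t\}$.
\end{example}

Throughout, let $T:=H+\max_i\phi_i+\sum_{e}(\tau_e+R/\nu_e+1)$, and let $B$ be the maximum of $c(\gamma)$ over all trajectories that arrive by time $T$.

\begin{observation}\label{obs:1}
For every feasible flow, $S_e(a,\omega)$ is nondecreasing in $a$ and at most $a+R/\nu_e$. Hence every strategy without fees has perceived cost at most $B$, and $\tilde c\le B$ almost everywhere in an equilibrium.
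\end{observation}

For the monotonicity, let $a\le a'\le S_e(a,\omega)$. Then $[a',S_e(a,\omega)]$ is filled by passages of rank $\succeq(a,\omega)\succeq(a',\omega)$, so $S_e(a',\omega)\ge S_e(a,\omega)$. The upper bound follows from $|f_e|\le R$.

\subsection{Existence of equilibria}

Since $S_e$ is not continuous in the flow, we avoid best-response maps. Instead we view an equilibrium as a stable assignment of users to service slots, in which users compare trajectories by perceived cost and slots compare them by rank. We use Scarf's lemma in the following standard form; see \cite{Scarf,NV}.

\begin{lemma}[Scarf]\label{lem:scarf}
Let $A$ be a finite $0/1$ matrix without a zero column, and let $\kappa$ be a positive vector indexed by its rows. Let each row have a strict linear order on the columns that have a $1$ in this row. Then there is an $x\ge0$ with $Ax\le\kappa$ such that every column $j$ is \emph{dominated} in one of its rows. This means that the row is tight and prefers each of its columns $j'\ne j$ with $x_{j'}>0$ to $j$.
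\end{lemma}

\begin{theorem}\label{thm:exist}
Every instance has an equilibrium, both for arbitrary discrete menus and for the continuous menu.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the compact set of trajectories that arrive by time $T$ and pay at most $B$ on each edge.

\emph{Step 1: a finite problem.} Fix $n\in\mathbb{N}$, and call the multiples of $1/n$ grid points. There are two kinds of rows.
\begin{itemize}
\item For each commodity $i$ and grid point $\theta\in[0,H]$ there is a \emph{user row} with capacity $\rho(\{i\}\times[\theta,\theta+1/n))$, provided that this is positive.
\item For each edge $e$ and grid point $s\in[0,T]$ there is a \emph{slot} $(e,s)$ with capacity $\nu_e/n$.
\end{itemize}
The columns are the trajectories in $\Gamma$ whose user has a row, whose departure time lies in $\theta+\phi_i\{0,\frac1n,\dots,1\}$, and whose service times are grid points. For the continuous menu we also require the fees to be grid points. There are finitely many columns. Each has a $1$ in its user row and in its slots $(e,s_e)$.

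A user row prefers a smaller perceived cost, and a slot $(e,s)$ prefers a higher rank on $e$. All rows break ties in favor of a smaller sum of service times, and remaining ties arbitrarily. Let $f^n$ be the vector given by Lemma~\ref{lem:scarf}, viewed as a measure on $\Gamma$. Call a column \emph{used} if it has positive mass.

A slot $(e,s)$ is \emph{blocked} for $(a,\omega)$ if it is tight and all its used columns have rank $\succeq(a,\omega)$ on $e$. A column can be dominated in a slot only if this slot is blocked for its rank. Call a column \emph{prompt} if, on each edge $e$ of its path, all slots $(e,s)$ with $a_e\le s<s_e$ are blocked for $(a_e,\omega_e)$.

\emph{Step 2: two properties of $f^n$.} First, every used column $\gamma$ is prompt. Let $s\in[a_e,s_e)$ be a grid point, and obtain a column $\gamma'$ by replacing $s_e$ with $s$. The next entry time, or the arrival time, becomes earlier, and nothing else changes. So the perceived cost does not rise, no rank falls, and the sum of service times falls. Every row shared by the two columns therefore prefers $\gamma'$ to the used column $\gamma$. Hence $\gamma'$ is dominated in $(e,s)$, and this slot is blocked.

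Second, fix a user row, a path, and a departure time and fees that are allowed for columns. On each edge in turn, take the first slot from the entry time on that is not blocked for the resulting rank. At most $nR/\nu_e$ slots of $e$ are tight, so the wait on $e$ is at most $R/\nu_e+1$. We thus obtain a column $\gamma'$, which we call \emph{greedy}. It is prompt and is dominated in none of its slots, so it is dominated in its user row. Consequently every user row is tight, and
\begin{equation}\label{eq:greedy}
\tilde c(\gamma)\le\tilde c(\gamma')\quad\text{for all used $\gamma$ and greedy $\gamma'$ of the same user row.}
\end{equation}

\emph{Step 3: the limit is a priority flow.} Along a subsequence, $f^n$ converges weakly to a measure $f$ on $\Gamma$. Since the user rows are tight, its marginal on users is $\rho$. For an open interval $I$ we have $f_e(\{s\in I\})\le\liminf_n f^n_e(\{s\in I\})\le\nu_e|I|$. So $f$ is feasible. Let $S_e$ be defined with respect to $f$. We claim that
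\begin{equation}\label{eq:limit}
\text{if prompt columns $\gamma^n$ converge to $\gamma$, then $s_e\le S_e(a_e,\omega_e)$ on all edges of $\gamma$.}
\end{equation}
Among the passages of trajectories in $\Gamma$, let $F_n$ consist of those of rank $\succeq(a_e^n,\omega_e^n)$ that are served in $[a_e^n,s_e^n]$. Define $F$ in the same way for $\gamma$. Promptness gives $f_e^n(F_n)\ge\nu_e(s_e^n-a_e^n-1/n)$. As $\succeq$ has a closed graph, $F$ is closed and contains all accumulation points of sequences $z_n\in F_n$. By compactness, for every $h>0$ the sets $F_n$ eventually lie in the closed $h$-neighborhood $F^h$ of $F$. Weak convergence gives
\[
f_e(F^h)\ge\limsup_n f^n_e(F_n)\ge\nu_e(s_e-a_e).
\]
Letting $h\to0$ shows that $F$ fills $e$ on $[a_e,s_e]$, which proves \eqref{eq:limit}. Every $\gamma$ in the support of $f$ is a limit of used columns $\gamma^n$. Hence $f$ is a priority flow.

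\emph{Step 4: no deviation is profitable.} Take such a sequence $\gamma^n\to\gamma$, and a strategy of the user of $\gamma$ with induced trajectory $\gamma'$. By Observation~\ref{obs:1} we may assume that its fees are at most $B$. In the user row of $\gamma^n$, choose a greedy column on the path of $\gamma'$, such that the departure times and fees converge to those of $\gamma'$. A subsequence of these columns converges to some $\gamma''\in\Gamma$, and \eqref{eq:greedy} gives $\tilde c(\gamma)\le\tilde c(\gamma'')$.

By \eqref{eq:limit}, the monotonicity of $S_e$, and induction along the path, $\gamma''$ is served no later than $\gamma'$ on every edge. Both have the same departure time and fees. Therefore $\tilde c(\gamma)\le\tilde c(\gamma'')\le\tilde c(\gamma')$.
\end{proof}

\subsection{Discussion on queue dynamics}\label{sec:dyn}

Definition~\ref{def:eq} does not mention queue lengths. We now check that it gives the familiar dynamics for discrete menus. Let
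\[
Q_{e,\omega}(t):=f_e(\{(a',\omega',s'):\ \omega'\ge\omega,\ a'\le t<s'\})
\]
be the backlog at time $t$ in the lanes of $e$ with fee at least $\omega$.

\begin{lemma}\label{lem:dyn}
Let $f$ be a priority flow for discrete menus.
\begin{itemize}
\item[(a)] If $Q_{e,\omega}(t)>0$, then the passages with fee at least $\omega$ fill $e$ on $[t,t+h]$ for some $h>0$.
\item[(b)] If no flow pays more than $\omega$ on $e$, then $S_e(a,\omega)=a+Q_{e,\omega}(a)/\nu_e$.
\item[(c)] If $f$ is an equilibrium, then the entry times of each edge have no atoms, and $s=S_e(a,\omega)$ for $f_e$-almost every passage.
\end{itemize}
\end{lemma}

\begin{proof}
(a) There is a passage with $\omega'\ge\omega$ and $a'\le t<s'\le S_e(a',\omega')$. By \eqref{eq:S}, we may take $h=s'-t$.

(b) The passages of rank $\succeq(a,\omega)$ that are served after time $a$ have mass $Q_{e,\omega}(a)$. So $\nu_e(S_e(a,\omega)-a)\le Q_{e,\omega}(a)$. For almost every such passage $(a',\omega,s')$, the interval $[a,s']$ is filled by passages of rank $\succeq(a',\omega)\succeq(a,\omega)$, and thus $s'\le S_e(a,\omega)$. The whole backlog is therefore served in $[a,S_e(a,\omega)]$, which gives the reverse inequality.

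(c) Service times have no atoms, so only departure times can cause one. Suppose that a set $Y$ of trajectories of positive mass departs at time $a$. We may assume that its members share their commodity, path and fees, as there are only countably many choices. Let $t^*$ be the essential infimum of their arrival times. Almost every member has $\theta<a$ and $t(\gamma)>t^*$.

Consider the strategy with the same path and fees and a departure time $a'<a$. If it enters an edge before almost all of $Y$, then it has a strictly higher rank, and by \eqref{eq:S} it is served before almost all of $Y$. By induction it arrives by time $t^*$. Letting $a'\uparrow a$, the equilibrium condition gives $c_i(\theta,a,t(\gamma))\le c_i(\theta,a,t^*)$ for almost all $\gamma\in Y$. This contradicts strict monotonicity.

Now fix a fee $\omega$ and a rational $t$, and let $Z$ be the set of passages of $e$ in lane $\omega$ with $s\le t\le S_e(a,\omega)$. Suppose that $f_e(Z)>0$. As entry times have no atoms, there is a passage $(a,\omega,s)\in Z$ such that a positive mass of $Z$ enters after time $a$. This mass has a strictly lower rank, but it is served in $[a,t]\subseteq[a,S_e(a,\omega)]$. This contradicts \eqref{eq:S}. Every passage with $s<S_e(a,\omega)$ lies in one of these countably many null sets $Z$.
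\end{proof}

For $\Omega_e=\{0\}$ these are the equations of Vickrey's model, so Theorem~\ref{thm:exist} includes the existence of ordinary Nash flows over time. We will also use the following consequence. Call an edge \emph{uncongested} if its inflow rate is bounded by a constant below its capacity. By (a), its backlog decreases whenever it is positive, so it is always zero. Such an edge is filled on no interval of positive length, and $S_e(a,\omega)=a$.

\section{Static fees yield socially optimal outcomes}\label{se3}

We now extract time-dependent prices from an equilibrium $f$. The \emph{clearing price} of edge $e$ at time $t$ is
\begin{multline*}
p_e(t):=\sup\{\beta\ge0:\ \text{for some $h>0$, the passages}\\ \text{with fee at least $\beta$ fill $e$ on $[t,t+h]$}\},
\end{multline*}
with $\sup\emptyset=0$. Let $\Rev:=\sum_e\int\omega\,df_e$ be the revenue. By Observation~\ref{obs:1}, the revenue is finite and $p_e\le B$.

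The next lemma says that the revenue pays for the entire capacity at clearing prices, and that a user can keep up with any trajectory by outbidding these prices. From there we argue as in the first welfare theorem, in the form used for pay-your-bid auctions \cite{HKMN,ST}.

\begin{lemma}[Clearing prices]\label{lem:price}
Let $f$ be an equilibrium.
\begin{itemize}
\item[(a)] Each $p_e$ is Borel measurable, $f$ uses the full capacity of $e$ on $\{p_e>0\}$, and $\sum_e\nu_e\int p_e(t)\,dt\le\Rev$.
\item[(b)] Let $\gamma^*$ be any trajectory, with path $P$ and service times $s_e^*$, and let $\omega_e\in\Omega_e$ satisfy $\omega_e>p_e(s_e^*)$ for all $e\in P$. The strategy with these fees, and with the path and departure time of $\gamma^*$, arrives no later than $\gamma^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $\beta\ge0$ and let $U=\{t:p_e(t)>\beta\}$. Each $t\in U$ is the left end of an interval $[t,t+h_t)\subseteq U$ that is filled by passages with fee above $\beta$. The union $W$ of the open intervals $(t,t+h_t)$ is a union of countably many of them, so it is filled by such passages too. Every point of $U\setminus W$ is the left end of a component of $W$, so $U\setminus W$ is countable. Hence $U$ is a Borel set on which $e$ is filled, and
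\[
\nu_e\,|\{t:p_e(t)>\beta\}|\le f_e(\{\omega>\beta\}).
\]
Integrating over $\beta\ge0$ and summing over $e$ proves (a).

(b) Suppose that the strategy enters $e$ at a time $a\le s_e^*$. If $S_e(a,\omega_e)>s_e^*$, then passages with fee at least $\omega_e$ fill $e$ on $[s_e^*,S_e(a,\omega_e)]$, which gives the contradiction $p_e(s_e^*)\ge\omega_e$. So the strategy is served by time $s_e^*$, and it enters the next edge no later than $\gamma^*$. The claim follows by induction along $P$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be an equilibrium of any instance.
\begin{itemize}
\item[(a)] Under the continuous menu, $C(f)=\OPT$.
\item[(b)] Let $q\ge1$ and $\delta_e>0$. Suppose that the menus are discrete, and that consecutive fees $\omega<\omega'$ of $\Omega_e$ satisfy $\omega'\le q\omega+\delta_e$. Suppose also that each menu is unbounded, or else that $f$ does not use its top lane. Then
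\begin{equation}\label{eq:main}
C(f)\le C(g)+\sum_{e\in E}\delta_e|g_e|
\end{equation}
for every flow $g$ that is feasible for the capacities $\nu_e/q$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (b). For every $e$ and $t$, the menu $\Omega_e$ contains a fee in
\begin{equation}\label{eq:next}
\bigl(p_e(t),\ q\,p_e(t)+\delta_e\bigr].
\end{equation}
Indeed, take the successor of the largest fee that does not exceed $p_e(t)$. This successor exists also in a finite menu, because $p_e(t)$ is at most the second largest fee when the top lane is unused.

Let $u(i,\theta)$ be the conditional mean of $\tilde c$ under $f$, given the user $(i,\theta)$. Then $\int u\,d\rho=C(f)+\Rev$. For $\rho$-almost every user, $u(i,\theta)$ is at most the perceived cost of each of her strategies. Let $\gamma^*$ be any trajectory of such a user, and apply Lemma~\ref{lem:price}(b) with fees from \eqref{eq:next}. Since $c_i$ increases with the arrival time,
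\[
u(i,\theta)\le c(\gamma^*)+\sum_{e\in P}\bigl(q\,p_e(s_e^*)+\delta_e\bigr).
\]
We integrate this with respect to $g$. Its marginal on users is $\rho$, and its service times on $e$ have density at most $\nu_e/q$. Therefore
\begin{align*}
C(f)+\Rev&\le C(g)+\sum_e\nu_e\int p_e(t)\,dt+\sum_e\delta_e|g_e|\\
&\le C(g)+\Rev+\sum_e\delta_e|g_e|,
\end{align*}
where the second step is Lemma~\ref{lem:price}(a). Cancelling the revenue gives \eqref{eq:main}.

The continuous menu meets \eqref{eq:next} for $q=1$ and all $\delta_e>0$. So \eqref{eq:main} holds for every feasible $g$, and letting $\delta_e\to0$ gives $C(f)\le C(g)$. As $f$ is feasible, this proves (a).
\end{proof}

Part (a) holds however ties are broken. It applies in particular to the instances of \cite{SHG}, on which priority lanes thus outperform all time-dependent tolls by an unbounded factor. A toll can only change where and when flow enters a FIFO queue. Priority lanes also let users who would have to wait further downstream give way to those who would not.

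Part (b) is a bicriteria bound in the spirit of Roughgarden and Tardos \cite{RT}: with geometrically growing fees, the loss is paid for by a factor $q$ in capacity. It also gives multiplicative guarantees with one price list for all edges. Choosing this list requires only lower bounds on the transit times and the values of time.

\begin{corollary}\label{cor:mult}
Let $\alpha,\tau,\delta>0$, and let all transit times be at least $\tau$.
\begin{itemize}
\item[(a)] Suppose that $c_i(\theta,a,t)\ge\alpha(t-a)$ for all $i$, and that all menus are discrete and unbounded, with gaps of at most $\delta$. Then the PoA is at most $1+\delta/(\alpha\tau)$.
\item[(b)] Suppose that $c_i=\alpha_it$ with $\alpha_i\ge\alpha$, so that $C$ is the total weighted completion time. If every edge has the menu $\{0,\delta,q\delta,q^2\delta,\dots\}$ with $q>1$, then the PoA is at most $q+\delta/(\alpha\tau)$.
\end{itemize}
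\end{corollary}

\begin{proof}
Let $g$ be feasible. In both cases a trajectory $\gamma$ has at most $c(\gamma)/(\alpha\tau)$ edges, so $\sum_e|g_e|\le C(g)/(\alpha\tau)$. Part (a) is now \eqref{eq:main} with $q=1$.

For (b), keep the departure times of $g$ and multiply all service times by $q$. This gives valid trajectories, because times are nonnegative and $qs_e+\tau_e\le q(s_e+\tau_e)$. The new flow is feasible for the capacities $\nu_e/q$, has the same masses $|g_e|$, and costs at most $qC(g)$. Apply \eqref{eq:main} to it.
\end{proof}

Nash flows over time are often judged by their makespan, or by the flow that they deliver by a deadline \cite{KS,BFA,CCO}. With one destination, the continuous menu optimizes all these objectives at once. The proof turns the clearing prices into cuts over time, a tool that goes back to Ford and Fulkerson \cite{FF}.

\begin{corollary}\label{cor:eaf}
Consider total travel time with a common destination $d$ under the continuous menu. Then every equilibrium $f$ is an earliest arrival flow: for every deadline $\lambda$, no feasible flow delivers more by time $\lambda$ than $f$ does.
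\end{corollary}

\begin{proof}
Let $\Lambda_v(t)$ be the infimum of the arrival time plus $\sum_ep_e(s_e)$ over all ways of travelling from $v$ at time $t$ to $d$, with arbitrary waiting. In particular $\Lambda_d(t)=t$. Cycles do not help, as they can be replaced by waiting. Each $\Lambda_v$ is nondecreasing. So for every passage of an edge $e=(v,w)$,
\begin{equation}\label{eq:pot}
\Lambda_v(a_e)\le\Lambda_v(s_e)\le p_e(s_e)+\Lambda_w(s_e+\tau_e).
\end{equation}
Lemma~\ref{lem:price}(b) and the equilibrium condition give $\theta+\tilde c(\gamma)\le\Lambda_{o_i}(\theta)$ for $f$-almost every $\gamma$. Feasibility of $f$ and Lemma~\ref{lem:price}(a) then yield
\[
\int\Bigl(t(\gamma)+\sum_{e\in P}p_e(s_e)\Bigr)df\le\int t(\gamma)\,df+\Rev\le\int\Lambda_{o_i}(\theta)\,df.
\]
By \eqref{eq:pot}, the first integrand is pointwise at least the last one. Hence \eqref{eq:pot} holds with equality along $f$-almost every trajectory, and $\Lambda$ never increases along it.

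For $e=(v,w)$ let $I_e=\{s:\Lambda_v(s)>\lambda\ge\Lambda_w(s+\tau_e)\}$. Waiting cannot lower $\Lambda$. So a trajectory that starts with $\Lambda>\lambda$ and arrives by time $\lambda$ is served in some $I_e$. Thus every trajectory satisfies
\[
\mathbf 1[t(\gamma)\le\lambda]\le\mathbf 1[\Lambda_{o_i}(\theta)\le\lambda]+\sum_{e\in P}\mathbf 1[s_e\in I_e],
\]
with equality if $\Lambda$ never increases along it. By time $\lambda$, a feasible flow therefore delivers at most
\[
\rho(\{\Lambda_{o_i}(\theta)\le\lambda\})+\sum_e\nu_e|I_e|.
\]
By \eqref{eq:pot} we have $p_e>0$ on $I_e$, so $f$ uses the full capacity there. Hence $f$ attains this bound.
\end{proof}

\section{The effects of coarse menus}\label{se4}

An operator can offer only a limited number of lanes. If the right price lies between two fees, users make up the difference by queueing, as they do under step tolls at a single bottleneck \cite{Laih}. We show that this effect matches the bounds above. All instances in this section have the total travel time objective.

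For $\lambda>0$, $\eta\in(0,1)$ and $H\ge4\lambda/\eta$, let $\Pi(\lambda,\eta,H)$ be the following instance on two parallel edges. The fast edge $e$ has $\tau_e=\nu_e=1$. The slow edge has transit time $1+\lambda$ and any capacity of at least $2$. Users are released at rate $1+\eta$ during $[0,H]$. Sending the excess over the slow edge shows that
\begin{equation}\label{eq:optpigou}
\OPT\le H\bigl(1+\eta(1+\lambda)\bigr).
\end{equation}

\begin{lemma}\label{lem:pigou}
Consider $\Pi(\lambda,\eta,H)$ with discrete menus. Let $\omega$ be the largest fee of the fast edge with $\omega\le\lambda$, and let $\Delta=\lambda-\omega$. In every equilibrium, almost every user released in $[\lambda/\eta,\,H-3\lambda/\eta]$ has a travel time of at least $1+\Delta-\eta\lambda$.
\end{lemma}

\begin{proof}
All travel times are at least $1$, so we may assume that $\Delta>\eta\lambda$. The slow edge is uncongested, so perceived costs are at most $1+\lambda$. Up to null sets, nobody pays more than $\omega$ on $e$, and nobody waits longer than $\lambda$.

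Let $Q=Q_{e,\omega}$ be the backlog of lane $\omega$, and let $\bar Q=Q_{e,0}$ be the total backlog. Both are Lipschitz continuous and vanish at time $0$, and $\bar Q\le\lambda$. By Lemma~\ref{lem:dyn}(b), lane $\omega$ has perceived cost $1+\omega+Q(\theta)$. Consequently,
\begin{equation}\label{eq:fast}
\text{users released at times $\theta$ with $Q(\theta)<\Delta$ take the fast edge.}
\end{equation}
There is a time $t_1\in[H-2\lambda/\eta,H]$ with $Q(t_1)\ge\Delta$, since otherwise $\bar Q$ would grow by at least $2\lambda$ in this interval. Let $t_0$ be the last time before $t_1$ with $Q(t_0)=0$. By Lemma~\ref{lem:dyn}(a), lane $\omega$ receives the full capacity during $(t_0,t_1)$. So $Q$ grows at rate at most $\eta$ there, and $t_1-t_0\ge\Delta/\eta>\lambda$.

The lower lanes are not served during $(t_0,t_1)$, and nobody waits longer than $\lambda$. Hence $\bar Q(t_0)=0$, and no flow enters a lower lane during $[t_0,t_1-\lambda)$. If $t_0>0$, then $Q<\Delta$ on some interval $[t_0-h,t_0]\subseteq[0,H]$, and \eqref{eq:fast} gives $\bar Q(t_0)\ge\eta h>0$. This is a contradiction, so $t_0=0$.

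During $[0,t_1-\lambda]$, all users therefore take lane $\omega$ or the slow edge. By \eqref{eq:fast}, $Q$ grows at rate at least $\eta$ whenever $Q<\Delta$. So $Q\ge\Delta$ on $[\Delta/\eta,t_1-\lambda]$, and this interval contains $[\lambda/\eta,H-3\lambda/\eta]$. By Lemma~\ref{lem:dyn}(b) and (c), a user released there has travel time $1+Q(\theta)$ or $1+\lambda$. Both are at least $1+\Delta$.
\end{proof}

It follows that, as in static routing \cite{Roughgarden}, two parallel edges are the worst network.

\begin{theorem}\label{thm:exact}
Let all edges have the same discrete menu $\Omega$. Let $\delta$ be the supremum of the gaps between consecutive fees, with $\delta=\infty$ if $\Omega$ is finite. For total travel time and transit times of at least $1$, the PoA is exactly $1+\delta$. The lower bound holds for one commodity on two parallel edges, even for the best equilibrium.
\end{theorem}

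\begin{proof}
The upper bound is Corollary~\ref{cor:mult}(a). For every $\Delta\in(0,\delta)$ there is a fee $\omega$ such that $(\omega,\omega+\Delta]$ contains no fee. Put $\lambda=\omega+\Delta$. By Theorem~\ref{thm:exist} the instance $\Pi(\lambda,\eta,H)$ has an equilibrium, and by Lemma~\ref{lem:pigou} every equilibrium $f$ satisfies
\begin{equation}\label{eq:lower}
C(f)\ge(1+\Delta-\eta\lambda)(H-4\lambda/\eta).
\end{equation}
Divide by \eqref{eq:optpigou}, and let $H\to\infty$, then $\eta\to0$, and then $\Delta\to\delta$.
\end{proof}

The same instances show that the factor $q$ in Theorem~\ref{thm:main}(b) is best possible for the menu $\{0,\delta,q\delta,\dots\}$. Let $1\le q'<q''<q$, take a large fee $\omega$, put $\lambda=q''\omega$, and give the slow edge capacity $2q$. Let $g$ send flow at rate $1/q'$ over the fast edge and the rest over the slow edge. In the same limit, the right side of \eqref{eq:main} is $1+\lambda-\lambda/q'+\delta$ per unit of time, while \eqref{eq:lower} gives at least $1+\lambda-\omega$ for the left side. So \eqref{eq:main} fails for the capacities $\nu_e/q'$ once $(q''/q'-1)\omega>\delta$.

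In the static model with linear latencies, two lanes suffice when the fees are tailored to the instance \cite{LSU}. Over time no fixed number does, because one edge may need many different prices in the course of a day. To quantify this, let $\mathcal I_D$ be the class of total travel time instances with transit times of at least $1$ in which each commodity $i$ has a \emph{bypass}. This is an edge from $o_i$ to $d_i$ with transit time at most $D$ and capacity above $\sup r_i$ that lies on no path of another commodity.

\begin{theorem}\label{thm:lanes}
Let $K\ge2$ and $D>2$.
\begin{itemize}
\item[(a)] With $K$ equally spaced fees from $0$ to $D$ on every edge, the PoA on $\mathcal I_D$ is at most $1+D/(K-1)$.
\item[(b)] For every $\epsilon>0$ there is an instance in $\mathcal I_D$ such that, for all edge-specific menus with at most $K$ fees each, every equilibrium $f$ satisfies
\[
C(f)\ge\Bigl(1+\frac{D-2}{4K}-\epsilon\Bigr)\OPT.
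\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Bypasses are uncongested, so perceived costs are at most $D$ and nobody pays the top fee $D$. Apply Theorem~\ref{thm:main}(b) with $q=1$ and $\delta_e=D/(K-1)$, and use $\sum_e|g_e|\le C(g)$.

(b) Put $L=D-2$ and $\lambda_i=iL/k$ for $i\in[k]$. There is one bottleneck $e=(v,d)$ with $\tau_e=\nu_e=1$. Commodity $i$ travels from its own origin $o_i$ to $d$. It has a connector $(o_i,v)$ with transit time $1$ and a bypass $(o_i,d)$ with transit time $2+\lambda_i$, both of capacity $2$. It is released at rate $1+\eta$ during an interval of length $H\ge4L/\eta$, where $\eta\in(0,1)$. These intervals are separated by pauses of length $D$.

Fix any menus with at most $K$ fees each, and an equilibrium $f$. Connectors and bypasses are uncongested, so nobody waits or pays there, and everybody arrives within time $D$ of her release. The bottleneck is thus idle between two commodities, and they do not interact. After a shift in time, the flow of commodity $i$ is an equilibrium of $\Pi(\lambda_i,\eta,H)$ in which all travel times are increased by $1$. Let $\Delta_i$ be the distance from $\lambda_i$ down to the nearest fee of $\Omega_e$. Lemma~\ref{lem:pigou} and the flow behind \eqref{eq:optpigou} give
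\[
C(f)\ge\sum_{i=1}^k(2+\Delta_i-\eta L)(H-4L/\eta),\qquad\OPT\le kH(2+\eta D).
\]
Group the values $\lambda_i$ by the largest fee that does not exceed them. There are at most $K$ groups, and each consists of consecutive values. A group of size $m$ contributes at least $\frac Lk\cdot\frac{m(m-1)}2$ to $\sum_i\Delta_i$. The squares of the group sizes sum to at least $k^2/K$, so
\[
\frac1k\sum_{i=1}^k\Delta_i\ge\frac L2\Bigl(\frac1K-\frac1k\Bigr).
\]
None of these bounds depends on the menus. Choosing $k$ large, then $\eta$ small, and then $H$ large proves the claim.
\end{proof}

\section{Conclusion}\label{se5}

In point-queue networks, priority lanes do more than imitate marginal cost tolls. If users may pay any fee, every equilibrium is socially optimal, although the operator knows nothing about the traffic, never changes a price, and keeps a free lane on every edge. Discrete price lists come arbitrarily close, and for total travel time their worst-case loss is governed by the largest gap between fees.

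The model assumes that users are infinitesimal and foresee the queues, and that queues take no space. It would be interesting to know what remains under spillback, or when users react only to current waiting times. We have also treated fees as transfers, and we do not claim that every user is better off before the revenue is returned. Finally, our existence proof gives no efficient algorithm. We leave open whether natural day-to-day learning approaches these equilibria.

\end{document}
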